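# Meta-Adaptive Nonlinear Control in Unobserved Environments: Minimax Rates and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a nonlinear system through $N$ environments of $T$ steps each, where the unknown dynamics share a representation and the disturbance is adversarial. For bilinear models, the fastest guarantee of Shi et al. (2021) assumes that each environment's parameter is revealed afterwards, that the environments are diverse, and that the disturbance is sub-Gaussian. We remove all three assumptions and improve the rate. Our controller solves only convex problems, and its average control error exceeds the omniscient level by $O(\sqrt{\log T}/T+1/\sqrt{NT})$, with no dependence on dimension. We also determine the minimax excess error up to logarithmic factors for all $N$, $T$ and model dimensions, and show that revealing the environments does not change it. For squared-loss regret, and for general Lipschitz models such as neural networks, we obtain rates that are optimal up to constants.

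## 1 Introduction

A robot that has operated under many conditions should adapt to the next one faster than a robot starting from scratch. Shi, Azizzadenesheli, O'Connell, Chung and Yue [1] formalized this goal as Online Meta-Adaptive Control (OMAC). A *meta-adapter* learns a representation across environments, and an *inner-adapter* fits the current environment. Their analysis leaves two questions.

The first concerns learning. Once the representation and the environment parameter multiply each other, the loss is no longer jointly convex. Theorems 5 and 6 of [1] handle this by revealing the true parameter after each environment. Their Theorem 6 also assumes sub-Gaussian noise and a diversity condition on the closed-loop data. Can a representation be learned without this help?

The second concerns control performance. For the bilinear model, [1, Theorem 6] bounds the average control error, with probability $1-\delta$, by

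$$\frac{\gamma}{1-\rho}\sqrt{W^2+\frac{o(T)}{T}+O\Big(\frac{\log(NT/\delta)\log N}{N}\Big)}. \tag{1}$$

Here $W$ bounds the disturbance and $\gamma/(1-\rho)$ is the gain of the nominal system. The middle term is $O(T^{-1/2})$ for gradient descent, and the last term hides the size of the representation. What is the best possible rate?

**Main contributions.** None of our controllers observes the environment parameter or needs a diversity or distributional assumption.

- For the bilinear model, we replace the square root in (1) by $W+O(\sqrt{\log T}/T+1/\sqrt{NT})$, with dimension-free constants (Theorem 3).
- With the same meta-adapter and a least-squares inner-adapter, we obtain total squared-loss regret $O(NT^{1/3}+\sqrt{NT})$ (Theorem 4).
- An exponential-time controller handles every Lipschitz model and exploits low rank in the bilinear model (Theorem 6).
- We prove matching lower bounds, which hold even if the environments are revealed (Theorem 7 and Corollary 8).

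## 2 Problem statement

We adopt the setting of [1].

**Notations.** Superscripts index environments and subscripts index time. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. Logarithms are natural, and $\Lambda=\sqrt{\log(eT)}$.

In environment $i\le N$, the state starts at $x_1^{(i)}=0\in\mathbb R^n$ and follows

$$x_{t+1}^{(i)}=f_0(x_t^{(i)})+B(x_t^{(i)})u_t^{(i)}-f(x_t^{(i)},c^{(i)})+w_t^{(i)},\qquad 1\le t\le T. \tag{2}$$

The maps $f_0$ and $B$ are known. The map $f$ and the parameter $c^{(i)}\in\mathbb R^h$ are unknown.

**Interaction protocol.** An adaptive adversary chooses each $c^{(i)}$, and chooses $w_t^{(i)}$ after seeing $u_t^{(i)}$. The controller knows $N$, $T$ and the norm bounds stated below, and observes only the states. At each step it forms an estimate $\hat f_t^{(i)}$ and applies $u_t^{(i)}=B(x_t^{(i)})^\dagger\hat f_t^{(i)}$. From the next state it recovers $y_t^{(i)}=f(x_t^{(i)},c^{(i)})-w_t^{(i)}$.

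**Definition 1 (Performance measures).** The average control error, the excess loss and the regret are

$$\mathsf{ACE}=\frac1{NT}\sum_{i,t}\|x_t^{(i)}\|,\qquad \mathsf{Exc}=\sum_{i,t}\big(\|\hat f_t^{(i)}-y_t^{(i)}\|-W\big)_+,$$

$$\mathsf{Reg}=\sum_{i,t}\big(\|\hat f_t^{(i)}-y_t^{(i)}\|^2-\|w_t^{(i)}\|^2\big).$$

**Assumption 1 (as in [1]).** Every $B(x)$ has rank $n$, and $\|w_t^{(i)}\|\le W$. There are $\beta,\gamma\ge0$ and $\rho\in[0,1)$ such that every trajectory of $x_{k+1}=f_0(x_k)+v_k$ obeys

$$\|x_t\|\le\beta\rho^{t-1}\|x_1\|+\gamma\sum_{k<t}\rho^{t-1-k}\|v_k\|.$$

Write $W_T=(1-1/T)W$ and $\overline W^2=\frac1{NT}\sum_{i,t}\|w_t^{(i)}\|^2$.

**Lemma 1.** Under Assumption 1,

$$\mathsf{ACE}\le\frac{\gamma}{1-\rho}\min\left\{W_T+\frac{\mathsf{Exc}}{NT},\ \sqrt{\overline W^2+\frac{\mathsf{Reg}}{NT}}\right\}.$$

The second bound is [1, Lemma 1], and the first follows from the same argument. The omniscient controller, which knows $f$ and $c^{(i)}$, has $\mathsf{Exc}=\mathsf{Reg}=0$. Assumption 1 is in force throughout, and all proofs are in the Appendix.

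## 3 Covariance-adaptive control algorithm

**Function class.** The bilinear model of [1] is

$$f(x,c)=Y(x)\Theta c,\qquad \|Y(x)\|_F\le K_Y,\quad\|\Theta\|_F\le K_\Theta,\quad\|c^{(i)}\|\le K_c. \tag{3}$$

Here $Y(x)\in\mathbb R^{n\times d}$ is known and $\Theta\in\mathbb R^{d\times h}$ is unknown. Put $K=K_YK_\Theta K_c$.

We describe the algorithm and its analysis in normalized units: $Y,\Theta,c$ are divided by their bounds, and $\hat f,y,w,W$ are divided by $K$. Theorems are stated in the original units. In normalized units, $\theta^{(i)}=\Theta c^{(i)}$ satisfies

$$\theta^{(i)}\theta^{(i)\top}\preceq\Theta\Theta^\top,\qquad \operatorname{tr}\Theta\Theta^\top\le1. \tag{4}$$

The algorithm uses only (4), so it never needs to identify $\Theta$ or $c^{(i)}$.

**Inner loop.** The inner-adapter $\mathcal A_2$ estimates $\theta^{(i)}$ with a regularizer $\|\theta\|^2_{A^{-1}}$. At the end of the environment it summarizes the data by a convex function $L^{(i)}$.

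**Outer loop.** The meta-adapter chooses $A$ from the set

$$\mathcal S_a=\{aI+\Sigma:\ \Sigma\succeq0,\ \operatorname{tr}\Sigma\le1\}.$$

It stretches $A$ along the regularized estimate, then projects back onto $\mathcal S_a$ in the LogDet divergence $D(A,A')=\operatorname{tr}(AA'^{-1})-\log\det(AA'^{-1})-d$.

> **Algorithm 1.** Input: $a>0$ and an inner-adapter $\mathcal A_2$. Set $A^{(1)}=aI$. For $i=1,\dots,N$, with $A=A^{(i)}$:
>
> 1. Run $\mathcal A_2$ with the matrix $A$ for $T$ steps, and obtain $L^{(i)}$.
> 2. Compute $G^{(i)}=\min_\theta\{L^{(i)}(\theta)+\|\theta\|^2_{A^{-1}}\}$ and its minimizer $\tilde\theta$.
> 3. Set $\tilde A=A+\tilde\theta\tilde\theta^\top/\|\tilde\theta\|^2_{A^{-1}}$, or $\tilde A=A$ if $\tilde\theta=0$.
> 4. Set $A^{(i+1)}=\arg\min_{A'\in\mathcal S_a}D(A',\tilde A)$.

Step 4 replaces each eigenvalue $\alpha$ of $\tilde A$ by $\max\{a,(\alpha^{-1}+\mu)^{-1}\}$, where $\mu\ge0$ is the smallest value that meets the trace constraint.

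**Instantiations.** We use a set-membership inner-adapter to control $\mathsf{Exc}$ and a least-squares inner-adapter to control $\mathsf{Reg}$.

## 4 Main theoretical results

### 4.1 Bilinear case

The key estimate concerns the meta-adapter alone.

**Lemma 2 (Meta-adaptation).** Suppose (4) holds, and each $L^{(i)}:\mathbb R^d\to[0,\infty]$ is convex, lower semicontinuous and finite at $\theta^{(i)}$. Then Algorithm 1 satisfies

$$\sum_{i=1}^N\big(G^{(i)}-L^{(i)}(\theta^{(i)})\big)\le 2N+\frac2a.$$

The fixed matrix $aI$ would give the bound $N/a$, and the unknown matrix $aI+\Theta\Theta^\top$ would give $N$. The learner therefore pays the cost $1/a$ once instead of in every environment. The lemma needs no Lipschitz bound on $L^{(i)}$, so it applies to hard constraints.

Table 1 gives the first inner-adapter. Within one environment we drop the superscript and write $Y_t=Y(x_t)$.

| Component | Choice |
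|---|---|
| Consistent set | $V_t=\{\theta:\lVert Y_s\theta-y_s\rVert\le W\text{ for all }s<t\}$ |
| Perturbed estimate | $p_t(\xi)=\arg\max_{\theta\in V_t}\{\langle\xi,\theta\rangle-\frac12\lVert\theta\rVert^2_{A^{-1}}\}$ |
| Prediction | $\hat f_t=Y_t\hat\theta_t$, where $\hat\theta_t=\mathbb E\,p_t(\xi)$ and $\xi\sim\mathcal N(0,I-bA^{-1})$ |
| $L^{(i)}$ | $0$ on $V_{T+1}$ and $\infty$ elsewhere |
| Parameters | $a=b=1/N$ if $T\le\Lambda^2d$; otherwise $a=1/\sqrt{Nd}$ and $b=0$ |

*Table 1: Set-membership inner-adapter.*

The point $\hat\theta_t$ is a regularized Steiner point, in the spirit of [5, 6].

**Theorem 3 ($\mathsf{ACE}$ bound with bilinear model).** For the model (3), Algorithm 1 with Table 1 guarantees, for every sequence of environments and disturbances,

$$\mathsf{ACE}\le\frac{\gamma}{1-\rho}\left[W_T+15K\left(\frac{\Lambda}{T}+\min\Big\{\frac1{\sqrt{NT}},\ \frac{\Lambda}{T}\sqrt{\frac dN}\Big\}\right)\right].$$

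Since $2/\sqrt{NT}\le1/T+1/N$, the square of the bracket is at most $W^2+O(\Lambda/T+1/N)$, with constants depending only on $K$ and $W$. This improves (1) under weaker assumptions. Neither the algorithm nor the bound involves $h$. Hence $c^{(i)}$ may be an unknown bounded nonlinear function of the physical conditions, of any dimension.

The gain comes from sharing information. A controller that restarts in each environment can attain excess error $O(K\sqrt{\min\{d,T\}}/T)$, using the optimal nested chasing algorithm of [7] or successive projections. Theorem 7(b) shows that it can do no better. When $N,d\ge T$, meta-adaptation thus improves $T^{-1/2}$ to $\sqrt{\log T}/T$.

Replacing the expectation in Table 1 by a sample mean adds at most $K/T$ to the bracket, in expectation. Each step then solves $\mathrm{poly}(T)$ convex quadratically constrained programs (Appendix A.3).

**Proof sketch.** The excess loss at a step is at most the distance moved by $\hat\theta_t$. Gaussian integration by parts bounds the total movement in terms of $\operatorname{tr}(A-bI)+G^{(i)}$. The set $\mathcal S_a$ controls the first term, and Lemma 2 controls the second.

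#### 4.1.1 Competing with the realized disturbance

When typical disturbances are much smaller than $W$, the benchmark $\overline W$ is more informative. Let $U=K+W$, which is $1+W$ in normalized units.

| Component | Choice |
|---|---|
| Estimate | $\hat\theta_t=\arg\min_\theta\{\lambda\lVert\theta\rVert^2_{A^{-1}}+\sum_{s<t}\lVert Y_s\theta-y_s\rVert^2\}$ |
| Prediction | $\hat f_t$ is the projection of $Y_t\hat\theta_t$ onto the centered ball of radius $U$ |
| $L^{(i)}(\theta)$ | $\lambda^{-1}\sum_{t\le T}\lVert Y_t\theta-y_t\rVert^2$ |
| Parameters | $\lambda=U^{4/3}T^{1/3}$ and $a=\lambda/(U\sqrt{NT})$ |

*Table 2: Least-squares inner-adapter.*

**Theorem 4 (Regret bound with bilinear model).** For the model (3), Algorithm 1 with Table 2 guarantees $\mathsf{Reg}\le6K^{2/3}U^{4/3}NT^{1/3}+6KU\sqrt{NT}$. Consequently,

$$\mathsf{ACE}\le\frac{\gamma}{1-\rho}\sqrt{\overline W^2+\frac{6K^{2/3}U^{4/3}}{T^{2/3}}+\frac{6KU}{\sqrt{NT}}}.$$

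This controller is deterministic. It consists of recursive least squares and one eigendecomposition per environment.

### 4.2 Lipschitz and low-rank cases

We now set computation aside. Consider a known model $f(x,c)=F(x,\Theta,c)$, with $\Theta\in\mathbb R^p$, $\|\Theta\|\le K_\Theta$ and $\|c\|\le K_c$. Assume that for all $x$,

$$\|F(x,\Theta,c)-F(x,\Theta',c')\|\le R_\Theta\frac{\|\Theta-\Theta'\|}{K_\Theta}+R_c\frac{\|c-c'\|}{K_c}, \tag{5}$$

where $R_\Theta,R_c>0$. No convexity is required. This covers the deep model $\phi(x;\Theta)c$ of [1] when the network has bounded inputs and Lipschitz activations.

Let $\Omega$ be a finite set of hypotheses $\omega=(\Theta,c^{(1)},\dots,c^{(N)})$, with predictions $f_\omega(i,x)$. A *channel* $Q$ maps $\omega$ to a random output. Its *capacity* is the largest possible mutual information between input and output.

We say that $Q$ has *resolution* $(s,\delta)$ if the following holds. For every $i$, $x$ and unit vector $v$, there is a function of the output that, for every input $\omega$, lies within $s$ of $\langle v,f_\omega(i,x)\rangle$ with probability at least $1-\delta$.

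> **Algorithm 2.** Input: $\Omega$, $\varepsilon>0$, scales $s_k=2^{-k}s_0$, and channels $Q_0,\dots,Q_J$. At each step:
>
> 1. Keep the hypotheses whose residuals at all earlier steps have norm at most $W+\varepsilon$.
> 2. Choose a distribution $\nu$ on them that maximizes $\sum_ks_kI_k(\nu)$, where $I_k(\nu)$ is the mutual information of $Q_k$ with input law $\nu$.
> 3. Predict $\hat f_t^{(i)}=\mathbb E_{\omega\sim\nu}f_\omega(i,x_t^{(i)})$.

**Lemma 5 (Multiscale capacity bound).** Suppose some $f_\omega$ is uniformly within $\varepsilon$ of the true dynamics, and any two hypotheses are uniformly within $4s_0$ of each other. If $Q_k$ has resolution $(s_k,\delta)$ and capacity $C_k$, then Algorithm 2 satisfies

$$\mathsf{Exc}\le8\sum_{k=0}^Js_kC_k+NT(\varepsilon+2s_J+24\delta s_0).$$

**Theorem 6 ($\mathsf{ACE}$ bounds without convexity).** With suitable inputs, Algorithm 2 has the following guarantees.

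(a) For every model satisfying (5),

$$\mathsf{ACE}\le\frac\gamma{1-\rho}\left[W_T+70\Big(\frac{R_ch}{T}+\frac{R_\Theta p}{NT}\Big)\right].$$

(b) For the bilinear model (3), with an absolute constant $C$,

$$\mathsf{ACE}\le\frac\gamma{1-\rho}\left[W_T+CK\log^{5/2}(2NT)\Big(\frac1T+\frac{\sqrt{dh}}{NT}\Big)\right].$$

### 4.3 Lower bounds

Let $m_\star=\min\{NT,Nd,dh\}$.

**Theorem 7 (Lower bounds).** Let $T\ge3$ and $W>0$. Take $n=2$, $f_0=0$ and $B=I$, so that $\gamma/(1-\rho)=1$. In each case below there are a known model and a randomized adversary for which the bound holds against every controller, even one that is told $c^{(i)}$ after environment $i$.

(a) For the class (3), $\ \mathbb E\,\mathsf{ACE}\ge W_T+\dfrac K4\Big(\dfrac1T+\dfrac{\sqrt{m_\star}}{NT}\Big)$.

(b) For the class (3) and controllers that keep no data between environments, $\ \mathbb E\,\mathsf{ACE}\ge W_T+\dfrac{K\sqrt{\min\{d,T\}}}{2T}$.

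(c) For the class (5) with $h\le T-2$ and $p\le N(T-2)$, $\ \mathbb E\,\mathsf{ACE}\ge W_T+\dfrac19\Big(\dfrac{R_ch}T+\dfrac{R_\Theta p}{NT}\Big)$.

(d) For the class (3) with $W=3K$, $d\ge\sqrt{NT}$ and $h\ge T^{1/3}$, $\ \mathbb E\,\mathsf{Reg}\ge c_0K^2(NT^{1/3}+\sqrt{NT})$, where $c_0>0$ is absolute.

Parts (c) and (d) match Theorems 6(a) and 4 up to constants. Combining part (a) with Theorems 3 and 6(b) gives the bilinear rate in every regime.

**Corollary 8 (Minimax rate).** Let $T\ge3$ and $W>0$. Let $\epsilon_\star$ be the infimum of all $\epsilon$ for which $\mathsf{ACE}\le\frac{\gamma}{1-\rho}(W_T+\epsilon)$ can be guaranteed on every system satisfying Assumption 1 and (3). Up to a factor $O(\log^{5/2}(2NT))$,

$$\epsilon_\star\asymp K\left(\frac1T+\frac{\sqrt{\min\{NT,Nd,dh\}}}{NT}\right),$$

whether or not the environments are revealed. If $N\ge\min\{d,T\}$ or $dh\ge N\min\{d,T\}$, then Algorithm 1 attains $\epsilon_\star$ within a factor $O(\sqrt{\log T})$.

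## 5 Related work

**Meta-learning and representation learning.** Learning a feature covariance under a trace constraint is due to Argyriou, Evgeniou and Pontil [8]. Its online versions [9, 10] are the closest precursors of Algorithm 1. They treat Lipschitz losses and have within-task rates of order $T^{-1/2}$. Enlarging a representation along a poorly explained task appears in [11]. Duong, Wang and Zhang [12] give an efficient method without task diversity for linear bandits, using active exploration and obtaining dimension-dependent bounds. Our update combines Shor's space dilation [13] with LogDet projections, as used in metric learning [14]. To our knowledge, Lemma 2 and the resulting multi-task rates are new.

**Adaptive control and online control.** Boffi, Tu and Slotine [2] prove regret bounds for a single nonlinear task, and [3] studies meta-learning for linear systems. Ho, Le, Doyle and Yue [4] control uncertain systems by chasing the set of consistent models, and Table 1 follows that idea. The single-task analysis behind Table 2 is the classical one for online ridge regression [15, 16].

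**Convex body chasing.** The $\sqrt{\log T}$ movement bound for the Steiner point is due to Bubeck, Klartag, Lee, Li and Sellke [5]. Martínez-Rubio and Guzmán [6] average regularized minimizers under Gaussian perturbations, controlling one component by integration by parts and the other by strong convexity. Appendix A.3 adapts this approach to a learned covariance. Chen, Liang and Wang [7] obtain the optimal $O(\sqrt d)$ bound for nested chasing in a Euclidean ball.

**Multiscale prediction.** Horizon-free entropy bounds are known for contextual search [17], noiseless regression [18] and learning from demonstrations [19]. Theorem 6(a) is a counterpart for vector outputs and bounded noise. Lemma 5 combines multiscale entropy potentials [20] with the optimality condition for channel capacity [21]. Its use of noisy channels in place of covers is what yields $\sqrt{dh}$ rather than $dh$ in Theorem 6(b).

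## 6 Concluding remarks

Meta-adaptive control can attain the minimax rate, up to logarithmic factors, without observed or diverse environments. Three questions remain open. We do not know whether the factor $\sqrt{\log T}$ in Theorem 3 is necessary. We do not know whether the $\sqrt{dh}$ term can be attained in polynomial time. Finally, Theorem 6(a) covers deep models through an exponential-time controller, so it does not analyze gradient-based training.

## A Appendix

All arguments about the bilinear model use normalized units.

### A.1 Proof of Lemma 1

Since $BB^\dagger=I$, the closed loop is $x_{t+1}=f_0(x_t)+\hat f_t-y_t$. Apply Assumption 1 with $x_1=0$ and sum the geometric series:

$$\sum_{t=1}^T\|x_t\|\le\frac\gamma{1-\rho}\sum_{t=1}^{T-1}\|\hat f_t-y_t\|.$$

Now sum over the environments. The first bound follows from $z\le W+(z-W)_+$, and the second from Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 2

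Let $A_*=aI+\Theta\Theta^\top\in\mathcal S_a$. Fix $i$, and write $A=A^{(i)}$, $A_+=A^{(i+1)}$, $v=A^{-1}\tilde\theta$ and $q=\langle v,\tilde\theta\rangle$. We claim that

$$G^{(i)}-L^{(i)}(\theta^{(i)})\le2\log2+2D(A_*,A)-2D(A_*,A_+). \tag{6}$$

Optimality of $\tilde\theta$ gives $-2v\in\partial L^{(i)}(\tilde\theta)$. Hence

$$G^{(i)}-L^{(i)}(\theta^{(i)})\le q+2\langle v,\theta^{(i)}-\tilde\theta\rangle=2\langle v,\theta^{(i)}\rangle-q.$$

If $q=0$, the right side vanishes and $A_+=A$, so (6) holds. Otherwise, (4) gives

$$2\langle v,\theta^{(i)}\rangle-q\le\frac{\langle v,\theta^{(i)}\rangle^2}q\le\frac{v^\top A_*v}q.$$

The rank-one update satisfies $\tilde A^{-1}=A^{-1}-vv^\top/(2q)$ and $\det\tilde A=2\det A$. Therefore

$$D(A_*,\tilde A)=D(A_*,A)-\frac{v^\top A_*v}{2q}+\log2.$$

First-order optimality of $A_+$ on the convex set $\mathcal S_a$ gives

$$D(A_*,\tilde A)-D(A_*,A_+)-D(A_+,\tilde A)=\operatorname{tr}\big[(\tilde A^{-1}-A_+^{-1})(A_*-A_+)\big]\ge0.$$

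Since $D\ge0$, this proves (6). To finish, sum (6) over $i$ and use

$$D(A_*,aI)=\frac{\operatorname{tr}\Theta\Theta^\top}a-\log\det\Big(I+\frac{\Theta\Theta^\top}a\Big)\le\frac1a.\qquad∎$$

### A.3 Proof of Theorem 3

We first record a Gaussian estimate.

**Lemma 9.** Let $\varphi:\mathbb R^d\to[0,\infty)$ have a Lipschitz gradient and satisfy $\|\nabla\varphi\|^2\le2\sigma\varphi$. For $z\sim\mathcal N(0,I)$ and $r=\sqrt{2\log T}$,

$$\|\mathbb E\nabla\varphi(z)\|\le(r+3)\,\mathbb E\varphi(z)+\frac\sigma{2T}.$$

*Proof.* Fix a unit vector $v$ and put $\zeta=\langle v,z\rangle$. Let $\chi$ equal $1$ on $(-\infty,r]$, equal $0$ on $[r+1,\infty)$, and be linear in between. Gaussian integration by parts and $\varphi\ge0$ give

$$\mathbb E[\chi(\zeta)\partial_v\varphi]=\mathbb E[(\zeta\chi(\zeta)-\chi'(\zeta))\varphi]\le(r+2)\mathbb E\varphi.$$

Since $\mathbb P(\zeta>r)\le1/T$, Cauchy–Schwarz gives

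$$\mathbb E[(1-\chi(\zeta))\partial_v\varphi]\le\sqrt{2\sigma\,\mathbb E\varphi/T}\le\mathbb E\varphi+\frac{\sigma}{2T}.$$

Add the two bounds and maximize over $v$. ∎

**One environment.** Fix the realized data, so that all expectations below are over $\xi$ alone. Put $\Pi=I-bA^{-1}$, which is positive semidefinite because $b\le a$. Define

$$\sigma=\operatorname{tr}(\Pi A)=\operatorname{tr}(A-bI)\le1+(a-b)d,\qquad S=\sigma+G^{(i)}.$$

Since $A^{1/2}\Pi A^{1/2}=A-bI\preceq\sigma I$, we have $\Pi\preceq\sigma A^{-1}$.

The sets $V_t$ are closed, convex and nested, and they contain $\theta^{(i)}$. In particular $\hat\theta_{t+1}\in V_{t+1}$. With $m_t=\hat\theta_t-\hat\theta_{t+1}$, this gives

$$(\|\hat f_t-y_t\|-W)_+\le\|Y_tm_t\|\le\|m_t\|. \tag{7}$$

Let $\Phi_t(\xi)=\max_{\theta\in V_t}\{\langle\xi,\theta\rangle-\frac12\|\theta\|^2_{A^{-1}}\}$. Its gradient is $p_t(\xi)$. This is the projection of $A\xi$ onto $V_t$ in the norm $\|\cdot\|_{A^{-1}}$, so it is Lipschitz. Since $p_{t+1}(\xi)\in V_t$, strong concavity gives

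$$\Delta_t:=\Phi_t-\Phi_{t+1}\ge\tfrac12\|p_t-p_{t+1}\|^2_{A^{-1}}=\tfrac12\|\nabla\Delta_t\|^2_{A^{-1}}. \tag{8}$$

Put $\delta_t=\mathbb E\Delta_t$. Since $V_1=\mathbb R^d$, we have $\mathbb E\Phi_1=\sigma/2$. Evaluating at $\tilde\theta$ gives $\mathbb E\Phi_{T+1}\ge-G^{(i)}/2$. Hence $\sum_t\delta_t\le S/2$.

Now split $\|m_t\|^2=\|m_t\|_\Pi^2+b\|m_t\|^2_{A^{-1}}$. Since $m_t=\mathbb E\nabla\Delta_t$, Jensen's inequality and (8) give $\|m_t\|^2_{A^{-1}}\le2\delta_t$.

For the other term, take $\varphi(z)=\Delta_t(\Pi^{1/2}z)$. Then $\mathbb E\nabla\varphi=\Pi^{1/2}m_t$. Also $\|\nabla\varphi\|^2\le2\sigma\varphi$, by (8) and $\Pi\preceq\sigma A^{-1}$. Lemma 9 yields

$$\|m_t\|\le(r+3)\delta_t+\frac\sigma{2T}+\sqrt{2b\delta_t}.$$

Sum over $t$, using $\sigma\le S$ and $r+4\le6\Lambda$:

$$\sum_t\|m_t\|\le3\Lambda S+\sqrt{bTS}. \tag{9}$$

**All environments.** Here $L^{(i)}(\theta^{(i)})=0$, so Lemma 2 gives

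$$\sum_iS^{(i)}\le3N+(a-b)Nd+2/a.$$

If $a=b=1/N$, this sum is at most $5N$. Then (7), (9) and Cauchy–Schwarz give $\mathsf{Exc}\le15\Lambda N+\sqrt{5NT}$.

If $a=1/\sqrt{Nd}$ and $b=0$, the sum is at most $3N+3\sqrt{Nd}$. Then $\mathsf{Exc}\le9\Lambda(N+\sqrt{Nd})$.

Restoring units and applying Lemma 1 proves the theorem. ∎

**Sampling.** Projections are nonexpansive and $\|A\|\le2$, so

$$\mathbb E\|p_t(\xi)-\hat\theta_t\|^2\le\mathbb E\|p_t(\xi)-p_t(0)\|^2\le2\,\mathbb E\|A\xi\|^2_{A^{-1}}=2\sigma.$$

The mean of $\max\{1,\lceil2\sigma T^2\rceil\}$ fresh samples therefore has expected error at most $1/T$. Both parameter choices have $\sigma\le1+\sqrt T$. The bound for the exact centers holds on every admissible data sequence, including the one produced by the sampled controller. Thus sampling adds at most $KN$ to the bound on $\mathbb E\,\mathsf{Exc}$, in the original units.

### A.4 Proof of Theorem 4

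Fix an environment, and let $J_t$ be the objective that defines $\hat\theta_t$. Put

$$P_t=\Big(\lambda A^{-1}+\sum_{s<t}Y_s^\top Y_s\Big)^{-1},\qquad M_t=Y_tP_tY_t^\top,\qquad e_t=Y_t\hat\theta_t-y_t.$$

Since $J_t(\theta)=\min J_t+\|\theta-\hat\theta_t\|^2_{P_t^{-1}}$, completing the square gives

$$\min J_{t+1}-\min J_t=e_t^\top(I+M_t)^{-1}e_t\ge(1-\mu_t)\|e_t\|^2,$$

where $\mu_t=\|M_t\|/(1+\|M_t\|)\le\log\det(I+M_t)$. Because $\|y_t\|\le U$, the projected prediction obeys $\|\hat f_t-y_t\|\le\min\{\|e_t\|,2U\}$. Therefore

$$\|\hat f_t-y_t\|^2\le\min J_{t+1}-\min J_t+4U^2\log\det(I+M_t).$$

Let $H=\sum_tY_t^\top Y_t$, so that $\operatorname{tr}H\le T$. We have $\det(I+M_t)=\det P_t/\det P_{t+1}$ and $\min J_{T+1}=\lambda G^{(i)}$. Summing over $t$ gives

$$\sum_t\|\hat f_t-y_t\|^2\le\lambda G^{(i)}+4U^2\log\det(I+H^{1/2}AH^{1/2}/\lambda).$$

Write $A=aI+\Sigma$. By concavity of $\log\det$ and the inequality $\log(1+z)\le\sqrt z$, the last log-determinant is at most

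$$\frac{a\operatorname{tr}H}\lambda+\frac{\operatorname{tr}\big[(H^{1/2}\Sigma H^{1/2})^{1/2}\big]}{\sqrt\lambda}\le\frac{aT}\lambda+\sqrt{\frac T\lambda}.$$

The final step bounds the nuclear norm of $\Sigma^{1/2}H^{1/2}$ by $\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}H}$.

Since $\lambda L^{(i)}(\theta^{(i)})=\sum_t\|w_t\|^2$, Lemma 2 now gives

$$\mathsf{Reg}\le2\lambda N+\frac{2\lambda}a+4U^2N\Big(\frac{aT}\lambda+\sqrt{\frac T\lambda}\Big)=6U^{4/3}NT^{1/3}+6U\sqrt{NT}.$$

Restore units and apply Lemma 1. ∎

### A.5 Proof of Lemma 5

Let $\nu Q_k$ denote the output law of $Q_k$ under the input law $\nu$. Put

$$\mathcal I(\nu)=\sum_ks_kI_k(\nu),\qquad\mathcal D(\nu'\|\nu)=\sum_ks_k\,\mathrm{KL}(\nu'Q_k\|\nu Q_k).$$

The hypothesis that approximates the truth is never discarded, and $\mathcal I$ is continuous on the simplex. So the algorithm is well defined.

Fix a step. Let $\nu$ and $\nu'$ be the maximizers before and after $y$ is observed. For $\kappa\in(0,1)$, the mixture $\nu_\kappa=(1-\kappa)\nu+\kappa\nu'$ is feasible before the observation. The chain rule for mutual information gives

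$$\mathcal I(\nu)\ge\mathcal I(\nu_\kappa)=(1-\kappa)[\mathcal I(\nu)+\mathcal D(\nu\|\nu_\kappa)]+\kappa[\mathcal I(\nu')+\mathcal D(\nu'\|\nu_\kappa)].$$

Drop $\mathcal D(\nu\|\nu_\kappa)$, rearrange, divide by $\kappa$, and let $\kappa\to0$. Lower semicontinuity of KL divergence yields

$$\mathcal D(\nu'\|\nu)\le\mathcal I(\nu)-\mathcal I(\nu'). \tag{10}$$

Choose a unit vector $v$ with $\langle v,\hat f-y\rangle=\|\hat f-y\|$, and put $X_\omega=\langle v,f_\omega-y\rangle-W-\varepsilon$. Then $\|\hat f-y\|-W=\varepsilon+\mathbb E_\nu X$. We have $X\le0$ on the support of $\nu'$, and hence $X\le4s_0$ everywhere. It follows that

$$X\le2s_J+\sum_{k=0}^J4s_k\mathbf 1\{X>2s_k\}. \tag{11}$$

The resolution property provides an estimate of $X$ from the output of $Q_k$. Let $E_k$ be the event that this estimate exceeds $s_k$. Then $\nu'Q_k(E_k)\le\delta$ and $\nu Q_k(E_k)\ge\nu(X>2s_k)-\delta$.

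The variational bound $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}g-\log\mathbb E_Pe^g$, with $g=-\mathbf 1_E$, gives $\mathrm{KL}(P'\|P)\ge P(E)/2-P'(E)$. Thus

$$\nu(X>2s_k)\le2\,\mathrm{KL}(\nu'Q_k\|\nu Q_k)+3\delta.$$

Combine this with (10), (11) and $\sum_ks_k\le2s_0$:

$$(\|\hat f-y\|-W)_+\le8[\mathcal I(\nu)-\mathcal I(\nu')]+\varepsilon+2s_J+24\delta s_0.$$

Sum over all $NT$ steps and use $0\le\mathcal I\le\sum_ks_kC_k$. ∎

### A.6 Proof of Theorem 6

In both parts, $\Omega$ is a finite subset of a compact parameter set, chosen to approximate every admissible model uniformly within $\varepsilon$.

**(a)** Take $s_0=R_\Theta+R_c$. Let $Q_k$ round $\Theta$ to a net of radius $K_\Theta s_k/(2R_\Theta)$, and each $c^{(i)}$ to a net of radius $K_cs_k/(2R_c)$. By (5), $Q_k$ has resolution $(s_k,0)$. The volume bound for nets of a ball gives

$$C_k\le p\,\psi(R_\Theta,s_k)+Nh\,\psi(R_c,s_k),\qquad\psi(R,s)=\mathbf 1\{s<2R\}\log(1+4R/s).$$

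The function $s\mapsto s\log(1+4R/s)$ is increasing, so

$$\sum_ks_k\psi(R,s_k)\le2R\sum_{j\ge0}2^{-j}\log(1+2^{j+1})\le12R\log2.$$

Since $96\log2<70$, Lemma 5 with $\varepsilon$ small and $J$ large gives $\mathsf{Exc}\le70(R_\Theta p+NR_ch)$. Apply Lemma 1.

**(b)** Use a singular value decomposition of $\Theta$ and absorb the right factor into $c$. We may then assume that $h\le d$ and that the columns of $\Theta$ are orthogonal with nonincreasing norms. Column $j$ has squared norm at most $1/j$. Choose $\Omega$ within this compact set, with $\varepsilon=1/(NT)$.

For $\tau\in(0,1]$, consider the channel with outputs

$$\Theta'=\Theta+\frac{\tau}{\sqrt{1+h\tau}}Z,\qquad c'^{(i)}=c^{(i)}+\Gamma z^{(i)}\quad(i\le N).$$

Here $Z$ and the $z^{(i)}$ have independent standard Gaussian entries, and $\Gamma$ is diagonal with $\Gamma_{jj}^2=\min\{j\tau^2,\tau\}$.

*Resolution.* Let $g=Y(x)^\top v$, so that $\|g\|\le1$. Dropping the index $i$,

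$$g^\top\Theta'c'-g^\top\Theta c=\frac\tau{\sqrt{1+h\tau}}\,g^\top Zc'+g^\top\Theta\Gamma z.$$

Put $r=\sqrt{2\log(5NT)}$. Orthogonality of the columns gives $\|\Theta\Gamma\|\le\tau$. By Gaussian concentration, the following three bounds hold together with probability at least $1-5e^{-r^2/2}=1-1/(NT)$:

$$|g^\top\Theta\Gamma z|\le r\tau,\qquad\|z\|\le\sqrt h+r,\qquad|g^\top Zc'|\le r\|c'\|.$$

On this event, $\|c'\|\le1+\sqrt\tau(\sqrt h+r)\le3r\sqrt{1+h\tau}$. So the channel has resolution $(4r^2\tau,1/(NT))$.

*Capacity.* A scalar Gaussian channel with input second moment $\pi$ and noise variance $\varsigma$ carries information at most $\frac12\log(1+\pi/\varsigma)$. These bounds add over coordinates with independent noise. By Jensen's inequality and $\log(1+z)\le\min\{z,\sqrt z\}$, the output $\Theta'$ contributes at most

$$\frac{dh}2\log\Big(1+\frac1{dh\tau^2}+\frac1{d\tau}\Big)\le\frac{\sqrt{dh}+h}{2\tau}\le\frac{\sqrt{dh}}\tau.$$

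For each environment, put $\pi_j=\mathbb Ec_j^2$, so that $\sum_j\pi_j\le1$. By Cauchy–Schwarz, the output $c'$ contributes at most

$$\sum_{j\le1/\tau}\frac{\sqrt{\pi_j}}{2\tau\sqrt j}+\sum_{j>1/\tau}\frac{\pi_j}{2\tau}\le\frac{\sqrt{1+\log(1/\tau)}}\tau.$$

Take $\tau_k=2^{-k}$, $s_k=4r^2\tau_k$ and $J=\lceil\log_2(NT)\rceil$. Any two hypotheses differ by at most $2\le4s_0$, and

$$\sum_ks_kC_k\le4r^2(J+1)\big(\sqrt{dh}+N\sqrt{J+1}\big).$$

The remaining terms in Lemma 5 total $O(r^2)$. Restore units and apply Lemma 1. ∎

### A.7 Proof of Theorem 7

**Scheduling the features.** The controller influences the states, so we must ensure that it cannot avoid difficult features. Fix a small $\eta\in(0,W)$ and scalar functions $g_0\equiv0,g_1,\dots,g_{M-1}$ of $(\Theta,c)$. Writing $[x]_1,[x]_2$ for the coordinates of $x$, set

$$j(x)=\lfloor M[x]_2/\eta\rfloor\bmod M,\qquad f(x,c)=(g_{j(x)}(\Theta,c),\,0).$$

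For the bilinear class we take $g_j=(\Theta c)_j$ for $1\le j\le d$, which has the form (3).

The dynamics are $x_{t+1}=u_t-y_t$. After seeing $u_t$, the adversary can choose $[w_t]_2\in[0,\eta)$ to give $j(x_{t+1})$ any prescribed value. It can therefore *query* any fixed schedule of the functions $g_j$ at the $T'=T-2\ge T/3$ steps $t=2,\dots,T-1$. All unused steps query $g_0$. The choice of $[w_t]_2$ depends only on $u_t$ and the schedule, so it reveals nothing about the parameters.

**Forcing control error.** Suppose a queried value is $s\alpha$, where $\alpha\ge0$ and $s$ is a uniform sign independent of the controller's information. For queries of $g_0$, take $\alpha=0$ and a fresh sign. Set $[w_t]_1=-s(W-\eta)$. Then $[y_t]_1=s(\alpha+W-\eta)$, so $\mathbb E\|x_{t+1}\|\ge\alpha+W-\eta$. Therefore

$$\mathbb E\,\mathsf{ACE}\ge W_T-\eta+\frac1{NT}\sum_{\text{queries}}\alpha. \tag{12}$$

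All signs below are independent and uniform. Signs stored in $c^{(i)}$ are used only in environment $i$, so revealing them afterwards does not help. The constants leave room to absorb a sufficiently small $\eta$.

**(a)** First let the only nonzero entry of $\Theta$ be $\Theta_{11}=1$, and let $c^{(i)}=(\pm1,0,\dots,0)$. One query per environment gives $\sum\alpha=N$.

Alternatively, let $k=\min\{h,N\}$ and $m=\min\{d,T'\lfloor N/k\rfloor\}$. Fill an $m\times k$ block of $\Theta$ with entries $\pm1/\sqrt{km}$, and let $c^{(i)}$ cycle through the first $k$ standard basis vectors. Each entry can be queried once, which gives $\sum\alpha=\sqrt{km}\ge\sqrt{m_\star/6}$.

The better of the two constructions gives $\sum\alpha\ge(N+\sqrt{m_\star})/(1+\sqrt6)$. Since $1+\sqrt6<4$, (12) proves the claim.

**(b)** Let $m=\min\{d,T'\}$. Give the first column of $\Theta$ exactly $m$ nonzero entries $\pm1/\sqrt m$, and take $c^{(i)}=(1,0,\dots,0)$. Query each entry once in every environment. The controller keeps no earlier data, so each sign is new to it. Hence $\sum\alpha=N\sqrt m\ge N\sqrt{\min\{d,T\}/3}$.

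**(c)** By a volume argument, the parameter ball contains $2^p$ points at pairwise distance at least $K_\Theta/2$. Label them $\Theta_s$, for $s\in\{\pm1\}^p$. On these points, the map $\Theta_s\mapsto s_jR_\Theta/4$ is $(R_\Theta/K_\Theta)$-Lipschitz. Extend it to a function $g_j$ on the ball with the same constant, by McShane's theorem.

Choosing $s$ uniformly and querying each $g_j$ once gives $\sum\alpha=R_\Theta p/4$. The same construction in $c$, with fresh signs in each environment, gives $NR_ch/4$. The larger of the two is at least $(R_\Theta p+NR_ch)/8$.

**(d)** Here $W=3$, and we take $\eta\le1$. At a query with value $s\alpha$, draw $[y_t]_1\in\{\pm1\}$ independently with mean $s\alpha$. At unused steps set $[w_t]_1=0$. The first coordinate contributes $\mathbb E([\hat f_t]_1-s\alpha)^2$ to the expected regret at a query, and a nonnegative amount elsewhere. The second coordinate contributes at least $-NT\eta^2$ in total.

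Suppose a sign is queried $m$ times, with $m\alpha^2=1/9$. The KL divergence between the two laws of one observation is $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. By Pinsker's inequality, the laws of the controller's information under $s=\pm1$ remain within total variation distance $1/2$ at each query.

Since $\frac12[(z-\alpha)^2+(z+\alpha)^2]\ge\alpha^2$ for all $z$, each query costs at least $\alpha^2/2$ in expectation. Each sign therefore costs at least $1/18$. We use this in two constructions.

- Let $k=\lfloor T'^{1/3}\rfloor$. Take $\Theta=I_k/(3\sqrt k)$, padded with zeros, and give $c^{(i)}$ fresh entries $\pm1/\sqrt k$ in its first $k$ coordinates. Query each coordinate $k^2$ times per environment. The cost is at least $Nk/18$.
- Let $k=\lfloor\sqrt{NT'}\rfloor$. Give the first column of $\Theta$ exactly $k$ nonzero entries $\pm1/(3\sqrt k)$, and take $c^{(i)}=(1,0,\dots,0)$. Query each entry $k$ times overall. The cost is at least $k/18$.

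Taking the better construction and $\eta$ sufficiently small proves the claim. ∎
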